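# Optimal Learning Rates for ε-Insensitive Regression on L¹ Interpolation Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard way to verify the approximation hypothesis for support vector machines regression (SVMR) is to place the target function in an interpolation space between $L^1$ and the reproducing kernel Hilbert space. We determine the optimal worst-case learning exponent under this condition, for bounded outputs, interpolation exponent $0<\omega<1$, uniform covering exponent $0<s<2$ and variance-expectation exponent $0\le\alpha\le1$. With $a=s(1-\omega)/\omega$, it is the reciprocal of
$$\max\{2-\alpha+\alpha(a+s)/2,\ \ 2-\alpha+\alpha a,\ \ 1+a,\ \ s+a\}.$$
It is attained by penalizing an empirical interpolation norm. The lower bound holds for a Sobolev kernel on $[0,1]$ with unrestricted input distribution, and off three critical curves the two bounds agree up to constants. For the same kernel, projected SVMR with the best regularization parameter has exact worst-case exponent $1/(2-\alpha+\alpha s/2+a)$ in expectation. This is strictly smaller throughout the stated range.

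**Keywords** Support vector machines regression · Interpolation spaces · Minimax lower bounds · Learning rates · Covering numbers

**Mathematics Subject Classification** 68T05 · 62G08 · 62C20

## 1 Introduction

Tong, Chen and Peng [17] derived learning rates for SVMR from hypotheses on the regularization error, the uniform covering numbers and the variance of the loss. They tied the first hypothesis to membership of the target function in an interpolation space of the pair $(L^1_{\rho_X},\mathcal H_K)$. In this paper we find out how far their rate can be improved for such targets, both by SVMR itself and by arbitrary algorithms. The two answers differ.

We use the setting of [17]. Let $X\subset\mathbb R^n$ be compact, $Y=[-M,M]$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be drawn independently from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. Fix $0\le\varepsilon<M$ and put
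$$V(y,u)=(|y-u|-\varepsilon)_+,\qquad \mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$
The target function $f^*$ is a minimizer of $\mathcal E$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$. The SVMR scheme is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\}.\tag{1.1}$$
One predicts with $\pi f_{\mathbf z,\lambda}$, where $\pi$ truncates values to $[-M-\varepsilon,M+\varepsilon]$.

Suppose that $f^*\in(L^1_{\rho_X},\mathcal H_K)_{\omega,\infty}$ with $0<\omega<1$, that $\mathcal H_K$ has covering exponent $0<s<2$, and that the variance-expectation bound holds with exponent $0\le\alpha\le1$. These conditions are stated in Sect. 3. Write
$$a=\frac{s(1-\omega)}{\omega},\qquad \theta_{\rm svm}=\frac1{2-\alpha+\alpha s/2+a}.$$
In this notation, Theorem 4.1 of [17] bounds the excess risk $\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E(f^*)$ with exponent $\min\{\omega,(2-\alpha+s+a)^{-1}-\zeta\}$ for any $\zeta>0$. The best exponent we know of in this generality is $\min\{\omega,\theta_{\rm svm}\}$, due to Steinwart and Christmann [13, Theorem 7.23]. Their paper [14] spells out its application to $L^1$ interpolation spaces. These analyses pass through the regularization error, as do the rates under an approximation error assumption in the recent work [11].

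We show that the optimal exponent is
$$\theta_{\rm opt}=\frac1{\max\{2-\alpha+\alpha q/2,\ p\}},\qquad q=a+\max\{a,s\},\quad p=a+\max\{1,s\}.\tag{1.2}$$
It has four regimes.

| Range | $1/\theta_{\rm opt}$ | $1/\theta_{\rm svm}-1/\theta_{\rm opt}$ |
|---|---|---|
| $a\le s,\ a+s\le2$ | $2-\alpha+\alpha(a+s)/2$ | $a(1-\alpha/2)$ |
| $s\le a\le1$ | $2-\alpha+\alpha a$ | $\alpha s/2+(1-\alpha)a$ |
| $s\le1\le a$ | $1+a$ | $1-\alpha+\alpha s/2$ |
| $s\ge1,\ a+s\ge2$ | $s+a$ | $(2-s)(1-\alpha/2)$ |

Every entry of the last column is positive. Our results are as follows.

- A scheme that penalizes an empirical interpolation norm has excess risk $O(m^{-\theta_{\rm opt}}\log(3/\delta))$ with confidence $1-\delta$. A convex version has expected excess risk $O(m^{-\theta_{\rm opt}}\log m)$. Both are tuned using the exponents and constants in the assumptions. If $\omega=1/2$, $s=1$ or $q=2$, we lose an arbitrarily small amount in the exponent (Theorem 4.1).
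- For the Sobolev kernel of order $1/s$ on $[0,1]$, no algorithm has a worst-case rate better than $m^{-\theta_{\rm opt}}$ (Theorem 5.1).
- For that kernel, the best worst-case expected excess risk of projected SVMR has exact order $m^{-\theta_{\rm svm}}$ (Proposition 4.2 and Theorem 5.2). The lower bound holds even if $\lambda$ is chosen with knowledge of $\mathbf z$ and $\rho$. It also covers Ivanov regularization.

The situation for least squares is different. There, Hilbert norm regularization attains the optimal rates for bounded targets in interpolation spaces of $(L^2_{\rho_X},\mathcal H_K)$, under eigenvalue and embedding conditions [7, 16]; see also [10]. Our separation is closer in spirit to the suboptimality of linear estimators on Besov classes [5]. For Sobolev kernels and Lebesgue measure, the first row of the table with $\alpha=1$ is the classical exponent for smoothness $\omega/s$, and non-Hilbert penalties are a known way to reach such exponents [9]. In our upper bound the kernel and the unknown marginal are general, so no description by Besov spaces is available. Its place is taken by an $L^2$ covering estimate that holds for every probability measure.

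Section 2 computes some target functions and defines the new scheme. Section 3 states the assumptions and an error decomposition. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5.

## 2 Target Functions and the Interpolation Penalty

Put $L=M+\varepsilon$ and $M_0=M-\varepsilon>0$. Truncation never increases the loss, so we fix a target function with $|f^*|\le L$.

All our examples use one family of conditional distributions. For $b,d\ge0$ with $b+d\le M_0$ and $|\gamma|\le1/4$, let $\Lambda(b,d,\gamma)$ put mass $(1+\gamma)/2$ at $b+d+\varepsilon$ and mass $(1-\gamma)/2$ at $b-\varepsilon$.

**Lemma 2.1** (i) *Under $\Lambda(b,d,\gamma)$, the function $u\mapsto\mathbb EV(y,u)$ is minimized at $u^*=b+d$ if $\gamma>0$, and at $u^*=b$ otherwise. If $\bar u$ is the point of $[b,b+d]$ nearest to $u$, then*
$$\Delta(u):=\mathbb EV(y,u)-\mathbb EV(y,u^*)\ge|\gamma|\,|\bar u-u^*|+\tfrac14|u-\bar u|\ge|\gamma|\,|u-u^*|.$$

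(ii) *Suppose all conditional distributions of $\rho$ are of this form, with common values of $d$ and $|\gamma|>0$ on a set of measure $w>0$, and with $d=0$ elsewhere. Then for $0\le\alpha\le1$ and $\|f\|_\infty\le L$,*
$$\mathbb E\{V(y,f(x))-V(y,f^*(x))\}^2\le\big(2w^{1-\alpha}d^{2-\alpha}|\gamma|^{-\alpha}+8(2L)^{2-\alpha}\big)\{\mathcal E(f)-\mathcal E(f^*)\}^\alpha.$$

*Proof* The conditional risk has slope $-\gamma$ on $[b,b+d]$. Its slope is at least $3/8$ to the right of this interval and at most $-3/8$ to the left. This gives (i).

For $|u|\le L$, the squared difference of the losses is at most
$$2|\bar u-u^*|^2+2|u-\bar u|^2\le2d^{2-\alpha}(\Delta(u)/|\gamma|)^\alpha+2(2L)^{2-\alpha}(4\Delta(u))^\alpha,$$
where the first term is absent if $d=0$. Integration and Hölder's inequality give (ii). □

Let $\rho_{\mathbf z}$ be the empirical measure of $x_1,\dots,x_m$, and let $\|\cdot\|_{\mathbf z}$ be the $L^1(\rho_{\mathbf z})$ seminorm.

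**Definition 2.1** Let $T$ be either the identity or $\pi$. For $R,\mu>0$ set
$$\Omega^T_{\mathbf z}(f)=\frac{\|f\|_K}R+\sup_{0<\tau\le1}\tau^{-\omega}\inf_{g\in\mathcal H_K}\{\|Tf-Tg\|_{\mathbf z}+\tau\|g\|_K\},$$
$$f^T_{\mathbf z}\in\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(Tf)+\mu\,\Omega^T_{\mathbf z}(f)\}.\tag{2.1}$$

Orthogonal projection onto the span of $K_{x_1},\dots,K_{x_m}$ does not increase the objective. On that span the objective is lower semicontinuous and coercive, so a minimizer exists, and we take a measurable choice. For $T=\mathrm{id}$ the penalty is a norm and (2.1) is a finite-dimensional convex problem. For $T=\pi$ it need not be convex. In both cases we predict with $\pi f^T_{\mathbf z}$.

## 3 Definitions and Assumptions

Let $\mathcal B_R$ be the ball of radius $R$ in $\mathcal H_K$. We write $\mathcal N(\mathcal F,\eta)$ for covering numbers in the uniform norm and $\mathcal N_2(\mathcal F,Q,\eta)$ for covering numbers in $L^2(Q)$. Centers need not belong to $\mathcal F$. Our assumptions are
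$$\text{A1}'\qquad\inf_{f\in\mathcal H_K}\{\|f-f^*\|_{L^1_{\rho_X}}+\tau\|f\|_K\}\le c_\omega\tau^\omega,\quad0<\tau\le1,$$
$$\text{A2}\qquad\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s},\quad\eta>0,$$
$$\text{A3}\qquad\mathbb E\{V(y,f(x))-V(y,f^*(x))\}^2\le c_\alpha\{\mathcal E(f)-\mathcal E(f^*)\}^\alpha,\quad\|f\|_\infty\le L.$$
Throughout, $0<\omega<1$, $0<s<2$ and $0\le\alpha\le1$. In Sects. 3 and 4, $C$ denotes constants depending only on these exponents and on $M,\varepsilon,c_\omega,c_s,c_\alpha$.

Assumptions A2 and A3 are those of [17], and A1′ is the interpolation condition. Taking $\tau=\lambda^{1/(2-\omega)}$ for $\lambda\le1$, and $f=0$ for $\lambda>1$, shows that A1′ implies the remaining assumption of [17]:
$$\text{A1}\qquad D(\lambda):=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f^*)+\lambda\|f\|_K^2\}\le C\lambda^\beta,\qquad\beta=\frac\omega{2-\omega}.$$

We use the scales
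$$J=\Big\lfloor\frac{\log_2m}p\Big\rfloor,\qquad\ell=2^{-J},\qquad\tau_k=2^{-k/\omega},\qquad R_k=\tau_k^{\omega-1}=2^{ka/s},$$
and take $R=R_J$ in (2.1). Note that
$$\ell^{-p}\le m,\qquad\ell\le2m^{-1/p}\le2m^{-\theta_{\rm opt}}.\tag{3.1}$$

Write $P$ and $P_{\mathbf z}$ for the expectation and the sample mean of a function on $X\times Y$, and set
$$g_f(x,y)=V(y,\pi f(x))-V(y,f^*(x)).$$
Then $|g_f|\le2L$, and $Pg_f$ is the excess risk of $\pi f$. By A1′ we can fix $f_0,\dots,f_J\in\mathcal H_K$ with
$$\|f_k-f^*\|_{L^1_{\rho_X}}\le2c_\omega2^{-k},\qquad\|f_k\|_K\le2c_\omega R_k.\tag{3.2}$$

**Proposition 3.1** *Assume* A1′ *and let $\xi^T=\max_{0\le k\le J}2^k\|Tf_k-f^*\|_{\mathbf z}$. Then $f=f^T_{\mathbf z}$ satisfies*
$$Pg_f\le\{Pg_f-2P_{\mathbf z}g_f-\mu\Omega^\pi_{\mathbf z}(f)\}+C(\mu+\ell)(1+\xi^T).$$

*Proof* We have $\mathcal E_{\mathbf z}(\pi f)\le\mathcal E_{\mathbf z}(Tf)$ and $0\le\Omega^\pi_{\mathbf z}\le\Omega^T_{\mathbf z}$. Comparison with $f_J$ in (2.1) therefore gives
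$$2P_{\mathbf z}g_f+\mu\Omega^\pi_{\mathbf z}(f)\le2\{\mathcal E_{\mathbf z}(Tf_J)-\mathcal E_{\mathbf z}(f^*)+\mu\Omega^T_{\mathbf z}(f_J)\}\le2\ell\xi^T+2\mu\Omega^T_{\mathbf z}(f_J).$$
In the definition of $\Omega^T_{\mathbf z}(f_J)$, take $g=f_k$ when $\tau_{k+1}<\tau\le\tau_k$ with $k<J$, and take $g=f_J$ when $\tau\le\tau_J$. Since $\|Tf_J-Tf_k\|_{\mathbf z}\le2^{1-k}\xi^T$, we get $\Omega^T_{\mathbf z}(f_J)\le4\xi^T+4c_\omega$. □

## 4 Main Results: Upper Bounds

We now bound the term in braces uniformly over $\mathcal H_K$. Fix a confidence parameter $t\ge1$. No constant below depends on $t$. For $R\ge1$ define
$$\mathcal U(R)=\{\pi f/A:\ A\ge t,\ f\in\mathcal B_{AR}\}.$$
Each member is a function from $\mathcal B_R$ truncated at some level not exceeding $L/t$. Covering both the ball and the range of levels, we obtain from A2
$$\log\mathcal N(\mathcal U(R),\eta)\le C(R/\eta)^s.\tag{4.1}$$
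For $\eta\ge L$ the single center $0$ suffices.

For a probability measure $Q$ on $X$ and $c\ge1$, let $\mathcal F(Q,c)$ consist of those $u\in\mathcal U(R_J)$ for which there are $u_k\in\mathcal U(R_k)$ with
$$\|u-u_k\|_{L^1(Q)}\le c2^{-k},\qquad0\le k\le J.$$
We always take $u_J=u$.

The next lemma is the main step. As $k$ grows, $u_k$ is more expensive to describe, but it is needed only on a smaller set. We therefore describe it less accurately. The descriptions are combined by intersecting intervals, a device borrowed from adaptive estimation [8].

**Lemma 4.1** *Assume* A2 *and $a\ne s$. For each $c\ge1$ there is $C_c$ such that, for all $Q$ and $\ell\le\eta\le1$,*
$$\log\mathcal N_2(\mathcal F(Q,c),Q,\eta)\le C_cH(\eta),\qquad H(\eta)=\begin{cases}\eta^{-s-a},&a<s,\\ \eta^{-2s}\max\{\eta^2,\ell\}^{s-a},&a>s.\end{cases}$$
*In both cases $\eta^{-s}\le H(\eta)\le\eta^{-q}$.*

*Proof* Fix $\nu$ strictly between $1$ and $a/s$. Let $0\le k_0\le J$, and let $\eta_{k_0},\dots,\eta_J$ be a positive geometric progression with ratio $2^\nu$. For each $k$ take a uniform $\eta_k$-net of $\mathcal U(R_k)$ as in (4.1), using $\{0\}$ if $\eta_k\ge L$.

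Given $u\in\mathcal F(Q,c)$, choose centers $v_k$ with $\|u_k-v_k\|_\infty\le\eta_k$, and put
$$I_k(x)=[v_k(x)-2\eta_k,\ v_k(x)+2\eta_k].$$
Let $v(x)$ be the midpoint of $\bigcap_{j=k}^JI_j(x)$ for the least $k\ge k_0$ for which this intersection is nonempty. The function $v$ depends only on the centers. So the logarithm of the number of possible $v$ is at most
$$C\sum_{k\ge k_0,\ \eta_k<L}2^{ka}\eta_k^{-s}.\tag{4.2}$$

Let $k(x)$ be the least $k\ge k_0$ such that $u(x)\in I_j(x)$ for all $k\le j\le J$. It exists because $u=u_J$. Both $u(x)$ and $v(x)$ lie in $I_{k(x)}(x)$, so $|u(x)-v(x)|\le4\eta_{k(x)}$.

If $k(x)=k+1>k_0$, then $u(x)\notin I_k(x)$. This forces $\eta_k<L$ and $|u(x)-u_k(x)|>\eta_k$. By Markov's inequality the latter event has measure at most $c2^{-k}/\eta_k$. Hence
$$\|u-v\|^2_{L^2(Q)}\le16\eta_{k_0}^2+Cc\sum_{k_0\le k<J,\ \eta_k<L}2^{-k}\eta_k.\tag{4.3}$$

Now let $0<\eta\le1$. If $a<s$, take $k_0=\min\{J,\lfloor\log_2(1/\eta)\rfloor\}$ and $\eta_k=\eta2^{\nu(k-k_0)}$. Since $a/s<\nu<1$, each nonempty sum is dominated by its first term. Thus (4.2) is at most $C\eta^{-s-a}$ and (4.3) is at most $Cc\eta^2$.

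If $a>s$, take $k_0=0$ and
$$k_1=\min\{J,\lceil\log_2\eta^{-2}\rceil\},\qquad\eta_k=L\eta^22^{k_1}2^{\nu(k-k_1)}.$$
If $k_1<J$ then $\eta_{k_1}\ge L$, so in all cases only indices $k\le k_1$ occur in the sums. Since $1<\nu<a/s$, both sums are dominated by the term of index $k_1$. Thus (4.2) is at most $C\eta^{-2s}2^{k_1(a-s)}\le CH(\eta)$. As $\eta_0\le L\eta^2$, (4.3) is at most $Cc\eta^2$.

Replacing $\eta$ by a small constant multiple of itself changes $H$ by a bounded factor, and the lemma follows. □

The penalty uses $\rho_{\mathbf z}$, whereas symmetrization needs a class independent of the sample. We compare the two $L^1$ distances one level set at a time, in the manner of margin bounds [1].

**Lemma 4.2** *Assume* A2 *and $s\ne1$. There are constants $c_1,c_2$ such that, with confidence $1-2e^{-t}/m$,*
$$\mathcal F(\rho_{\mathbf z},1)\subset\mathcal F(\rho_X,c_1)\subset\mathcal F(\rho_{\mathbf z},c_2).$$

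*Proof* Let $\mathcal W=\{|u-u'|:u,u'\in\mathcal U(R_J)\}$. Its members are bounded by $2L/t$. Since $\ell\le2^{-k}$ for $k\le J$, it suffices to prove
$$\int w\,dQ\le12\int w\,dQ'+C\ell,\qquad w\in\mathcal W,\tag{4.4}$$
for both orderings $(Q,Q')$ of $\rho_X$ and $\rho_{\mathbf z}$.

Consider the levels $\eta_j=2^j\ell$, $j\ge0$, that do not exceed $2L/t$. Their number $n_0$ is at most $C\log m$, and (4.4) is trivial if $n_0=0$. Take a uniform $\eta_j$-net of $\mathcal W$ of size $N_j$, where $\log N_j\le C\ell^{-a}\eta_j^{-s}$. Set $t_j=t+\log(mn_0N_j)$. By Bernstein's inequality and a union bound, with the stated confidence,
$$Q(w'>2\eta_j)\le2Q'(w'>2\eta_j)+Ct_j/m$$
for both orderings, every level $j$ and every center $w'$ of the $j$th net.

If $\|w-w'\|_\infty\le\eta_j$, then $\{w>3\eta_j\}\subset\{w'>2\eta_j\}\subset\{w>\eta_j\}$. Consequently
$$\int w\,dQ\le3\ell+\sum_j3\eta_jQ(w>3\eta_j)\le3\ell+6\sum_j\eta_jQ'(w>\eta_j)+\frac Cm\sum_j\eta_jt_j.$$
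The middle term is at most $12\int w\,dQ'$. Finally, $\sum_j\eta_j\le4L/t$ and $s\ne1$, so
$$\sum_j\eta_jt_j\le C\log m+C\ell^{-a}\max\{1,\ell^{1-s}\}=C\log m+C\ell^{1-p}\le Cm\ell,$$
by (3.1) and $p>1$. This proves (4.4). □

For a nonrandom class $\mathcal F$ and $\mu>0$, define
$$\mathcal G(\mathcal F,\mu)=\{g_f/A:\ f\in\mathcal H_K,\ A\ge t,\ \pi f/A\in\mathcal F,\ Pg_f\le\mu A\}.$$
This class is separable in the uniform norm.

We use symmetrization and contraction [2], together with two standard inequalities. Let $\mathcal G$ be a bounded class that is separable in the uniform norm, let $\sigma_i$ be independent random signs, and put
$$\mathcal R_{\mathbf z}=\mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\frac1m\sum_i\sigma_ig(x_i,y_i)\Big|,\qquad\mathcal R=\mathbb E\mathcal R_{\mathbf z},\qquad S_{\mathbf z}^2=\sup_{g\in\mathcal G}P_{\mathbf z}g^2.$$
Dudley's bound in truncated form (see [12]) states that, for $\eta_0\ge0$,
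$$\mathcal R_{\mathbf z}\le C\eta_0+\frac C{\sqrt m}\int_{\eta_0}^{\max\{\eta_0,S_{\mathbf z}\}}\sqrt{\log(2\mathcal N_2(\mathcal G,P_{\mathbf z},\eta))}\,d\eta.\tag{4.5}$$
If $|g|\le B_0$ and $Pg^2\le v_0$ on $\mathcal G$, then Talagrand's inequality (see [15, Theorem 3.2]) and symmetrization give, with confidence $1-e^{-t}$,
$$\sup_{g\in\mathcal G}(P-P_{\mathbf z})g\le6\mathcal R+\sqrt{2v_0t/m}+2B_0t/m.\tag{4.6}$$

**Lemma 4.3** *Assume* A3 *and let $\mathcal G=\mathcal G(\mathcal F,\mu)$. With confidence $1-e^{-t}$,*
$$\sup_{g\in\mathcal G}(P-P_{\mathbf z})g\le6\mathcal R+C\sqrt{\mu^\alpha/m}+C/m.\tag{4.7}$$
*Suppose further that $0\le\ell_0\le1$, $H_0(\eta)\ge\eta^{-s}$, and that with confidence $1-1/m$ we have $\log\mathcal N_2(\mathcal F,\rho_{\mathbf z},\eta)\le CH_0(\eta)$ for all $\ell_0<\eta\le1$. Then*
$$\mathcal R\le C\Big(\ell_0+\frac1m+\frac1{\sqrt m}\int_{\ell_0}^1\sqrt{H_0(\eta)}\,d\eta\Big).\tag{4.8}$$
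*If also $H_0(\eta)\le B\eta^{-v}$ with $B\ge1$ and $0<v<2$, then, with $C$ depending also on $v$,*
$$\mathcal R\le C\big(\ell_0+\mu^{\alpha(2-v)/4}(B/m)^{1/2}+(B/m)^{2/(2+v)}\big).\tag{4.9}$$

*Proof* For $g=g_f/A\in\mathcal G$ we have $|g|\le2L/t$ and
$$Pg^2\le c_\alpha(\mu A)^\alpha/A^2\le c_\alpha\mu^\alpha/t.$$
So (4.7) follows from (4.6).

The loss is 1-Lipschitz, which gives the pointwise bound
$$|g_f/A-g_{f'}/A'|\le|\pi f/A-\pi f'/A'|+3L|1/A-1/A'|.$$
Partition the range of $1/A$ into intervals of length $\eta\le1$. We obtain
$$\mathcal N_2(\mathcal G,P_{\mathbf z},(2+3L)\eta)\le(2/\eta)\,\mathcal N_2(\mathcal F,\rho_{\mathbf z},\eta).$$
Apply (4.5) with $\eta_0=(2+3L)\ell_0$, noting that $S_{\mathbf z}\le2L$. On the exceptional event use $\mathcal R_{\mathbf z}\le2L$. This proves (4.8).

Under the last hypothesis, the same argument gives
$$\mathcal R\le C\big(\ell_0+1/m+(B/m)^{1/2}\,\mathbb ES_{\mathbf z}^{1-v/2}\big).$$
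Symmetrization and contraction give $\mathbb ES_{\mathbf z}^2\le c_\alpha\mu^\alpha+C\mathcal R$. By Jensen's inequality,
$$\mathcal R\le C\big(\ell_0+1/m+(B/m)^{1/2}(\mu^{\alpha(2-v)/4}+\mathcal R^{(2-v)/4})\big).$$
Solving for $\mathcal R$ proves (4.9). □

**Proposition 4.1** *Assume* A2 *and* A3*, with $\omega\ne1/2$, $s\ne1$ and $q\ne2$. Let $\mu=C_0m^{-\theta_{\rm opt}}$, where $C_0\ge1$ is a sufficiently large constant. For every $t\ge1$, with confidence $1-2e^{-t}$,*
$$Pg_f-2P_{\mathbf z}g_f-\mu\Omega^\pi_{\mathbf z}(f)\le\mu t\qquad\text{for all }f\in\mathcal H_K.$$

*Proof* Put $r=m^{-\theta_{\rm opt}}$ and $\mathcal G=\mathcal G(\mathcal F(\rho_X,c_1),\mu)$. The condition $\omega\ne1/2$ means $a\ne s$. By Lemmas 4.1 and 4.2, Lemma 4.3 applies with $\ell_0=\ell$ and $H_0=H$. We claim that $\mathcal R\le C\sqrt{C_0}\,r$, with $C$ independent of $C_0$.

If $q<2$, this follows from (4.9) with $B=1$ and $v=q$, because $\ell\le2r$ and
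$$1/m\le r^{2-\alpha+\alpha q/2}\le r^{1+q/2}.$$

If $q>2$, then by (4.8) and (3.1) it suffices to show $\int_\ell^1\sqrt H\le C\ell^{1-p/2}$. When $a<s$, we have $s>1$ and $p=q$, and the bound is immediate. When $a>s$, we have $a>1$, and
$$\int_\ell^1\sqrt H=\ell^{(s-a)/2}\int_\ell^{\sqrt\ell}\eta^{-s}d\eta+\int_{\sqrt\ell}^1\eta^{-a}d\eta\le C\big(\ell^{1-(s+a)/2}+\ell^{1-(1+a)/2}\big).$$
This proves the claim.

Since $1/m\le r^{2-\alpha}$, the right side of (4.7) is at most $C\sqrt{C_0}\,r$. For large $C_0$ this is at most $\mu/2$. Assume from now on that (4.7) and the inclusions of Lemma 4.2 hold.

Given $f\in\mathcal H_K$, set
$$A=t+\Omega^\pi_{\mathbf z}(f)+Pg_f/\mu.$$
Then $\|f\|_K\le AR_J$. Taking $\tau=\tau_k$ in Definition 2.1, we find for each $k\le J$ some $g\in\mathcal H_K$ with
$$2^k\|\pi f-\pi g\|_{\mathbf z}+\|g\|_K/R_k\le A.$$
Hence $\pi f/A\in\mathcal F(\rho_{\mathbf z},1)\subset\mathcal F(\rho_X,c_1)$, and so $g_f/A\in\mathcal G$. It follows that $(P-P_{\mathbf z})g_f\le\mu A/2$, which rearranges to the assertion. □

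**Theorem 4.1** *Assume* A1′, A2 *and* A3*, with $\omega\ne1/2$, $s\ne1$ and $q\ne2$. Take $R=R_J$ and $\mu=C_0m^{-\theta_{\rm opt}}$ in (2.1), with $C_0$ fixed as in Proposition 4.1. For every $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal E(\pi f^\pi_{\mathbf z})-\mathcal E(f^*)\le C\log(3/\delta)\,m^{-\theta_{\rm opt}}.$$
*The convex scheme satisfies*
$$\mathbb E\{\mathcal E(\pi f^{\rm id}_{\mathbf z})-\mathcal E(f^*)\}\le Cm^{-\theta_{\rm opt}}\log m.$$
*In the excluded cases, for every $\zeta>0$, both bounds hold with exponent $\theta_{\rm opt}-\zeta$ and a constant depending on $\zeta$, provided the scheme is run with a slightly smaller $\omega$ and a slightly larger $s$.*

*Proof* Let $T=\pi$. The variable $|\pi f_k(x)-f^*(x)|$ lies in $[0,2L]$ and has mean at most $2c_\omega2^{-k}$. By Bernstein's inequality, outside an event of probability $e^{-(t+J-k+1)}$,
$$2^k\|\pi f_k-f^*\|_{\mathbf z}\le4c_\omega+C2^k(t+J-k+1)/m\le Ct.$$
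So $\xi^\pi\le Ct$ with confidence $1-e^{-t}$. Propositions 3.1 and 4.1 with $t=\log(3/\delta)$ give the first bound.

Let $T=\mathrm{id}$. Bounding a maximum by a sum and using (3.2), we get $\mathbb E\xi^{\rm id}\le2c_\omega(J+1)$. Integrating the tail bound of Proposition 4.1 shows that the term in braces in Proposition 3.1 has expectation at most $C\mu$. This gives the second bound.

Finally, A1′ persists when $\omega$ decreases, and A2 persists with a new constant when $s$ increases. Such a perturbation strictly increases $q$, so an arbitrarily small one avoids the excluded cases. The exponent (1.2) is continuous in $(\omega,s)$. □

*Remark* The proof uses only that the loss is Lipschitz and does not increase under truncation, and that $|f^*|\le L$. Theorem 4.1 therefore also holds for the pinball loss with bounded outputs and for the hinge loss.

For SVMR, the same tools remove the restriction by $\omega$ from the exponent $\min\{\omega,\theta_{\rm svm}\}$ when the error is measured in expectation.

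**Proposition 4.2** *Assume* A1, A2 *and* A3*, and take $\lambda=m^{-\theta_{\rm svm}/\beta}$. Then*
$$\mathbb E\{\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E(f^*)\}\le Cm^{-\theta_{\rm svm}}.$$

*Proof* Put $r=m^{-\theta_{\rm svm}}$, $R=r^{-a/s}$ and $\mu=C_0r$. Then $\lambda=r/R^2$ and $R^s/m=r^{2-\alpha+\alpha s/2}$.

Apply (4.7) and (4.9) with $\mathcal F=\mathcal U(R)$, $\ell_0=0$, $B=R^s$ and $v=s$. For large $C_0$, the supremum in (4.7) is at most $\mu/2$ with confidence $1-e^{-t}$. On this event the choice $A=t+\|f\|_K/R+Pg_f/\mu$ gives, for every $f\in\mathcal H_K$,
$$Pg_f\le2P_{\mathbf z}g_f+\mu\|f\|_K/R+\mu t\le2(P_{\mathbf z}g_f+\lambda\|f\|_K^2)+Crt.$$
By (1.1), the expression in parentheses at $f=f_{\mathbf z,\lambda}$ has expectation at most $D(\lambda)\le Cr$. Integrating the tail bound completes the proof. □

## 5 Main Results: Lower Bounds

In this section $X=[0,1]$ and $\mathcal H_K$ is the $L^2$ Sobolev space of order $1/s>1/2$, with any fixed equivalent Hilbert norm. It satisfies A2 by the classical entropy estimate for Sobolev embeddings [6]. Constants now depend only on $K,M,\varepsilon,s,\omega,\alpha$.

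Fix $\varphi\in C_c^\infty(-1/2,1/2)$ with $\varphi(0)=1$. For $N\ge1$ and $|v_j|\le1$,
$$\Big\|\sum_{j=1}^Nv_j\varphi(N\cdot-j)\Big\|_K\le CN^{1/s}.\tag{5.1}$$
For integer orders this follows from the disjointness of the supports. The interpolation inequality between Sobolev norms gives the other orders.

**Theorem 5.1** *There are constants $c_\omega,c_\alpha$ with the following property. For every $m\ge2$ and every algorithm $\mathbf z\mapsto\hat f$, some $\rho$ satisfying* A1′ *and* A3 *with these constants has*
$$\operatorname{Prob}\Big\{\mathcal E(\hat f)-\mathcal E(f^*)\ge\frac{M_0}{64}\,m^{-\theta_{\rm opt}}\Big\}\ge\frac17.$$

*Proof* We use Assouad's method [18], with targets of height about $h$ and $L^1$ norm at most about $e$. Put $r=m^{-\theta_{\rm opt}}$. In the four rows of the table in Sect. 1 choose, respectively,
$$(e,h)=(r^{\alpha/2},r^{\alpha/2}),\quad(r^\alpha,1),\quad(r,1),\quad(r,r).$$
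In each case
$$r\le e\le h\le1,\qquad eh\le r^\alpha,\qquad\frac{mr^2}{eh}=e^{-a}h^{-s}\ge1.\tag{5.2}$$
Set
$$N=\Big\lceil\frac{mr^2}{eh}\Big\rceil,\qquad w=\frac eh,\qquad d=M_0h,\qquad\gamma=\frac r{4e}.$$
For $\sigma\in\{\pm1\}^N$, let $\rho_\sigma$ give mass $w/N$ to each input $j/N$, $1\le j\le N$, with conditional distribution $\Lambda(0,d,\sigma_j\gamma)$. The remaining mass is at the input $0$, with conditional distribution $\Lambda(0,0,0)$.

We first check the assumptions. Lemma 2.1(ii) gives A3, because
$$w^{1-\alpha}d^{2-\alpha}\gamma^{-\alpha}=4^\alpha M_0^{2-\alpha}ehr^{-\alpha}\le C.$$
The target has $L^1$ norm at most $M_0e$. By (5.1) and (5.2) it agrees $\rho_X$-almost everywhere with a function of RKHS norm at most $ChN^{1/s}\le Ce^{-a/s}$. The infimum in A1′ is therefore at most
$$C\min\{e,\tau e^{-a/s}\}\le Ce^{1-\omega}(\tau e^{-a/s})^\omega=C\tau^\omega.$$

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is
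$$\frac{mw}N\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac83\cdot\frac{mw\gamma^2}N=\frac{mr^2}{6ehN}\le\frac16.$$
By Pinsker's inequality their total variation distance is less than $1/2$.

Guess $\sigma_j=1$ if $\hat f(j/N)>d/2$, and $\sigma_j=-1$ otherwise. For uniformly random $\sigma$, each guess is wrong with probability at least $1/4$. The fraction $F\in[0,1]$ of wrong guesses thus has mean at least $1/4$, so $F\ge1/8$ with probability at least $1/7$. The same probability bound then holds for some fixed $\sigma$. By Lemma 2.1(i), the excess risk is at least $Fw\gamma d/2=FM_0r/8$. □

We turn to SVMR. Call $f\in\mathcal H_K$ *undominated* for $\mathbf z$ if there is no $f'\in\mathcal H_K$ with both $\mathcal E_{\mathbf z}(f')<\mathcal E_{\mathbf z}(f)$ and $\|f'\|_K<\|f\|_K$. Every $f_{\mathbf z,\lambda}$ is undominated. So is every minimizer of $\mathcal E_{\mathbf z}$ over a ball $\mathcal B_R$, and every minimizer of $\mathcal E_{\mathbf z}$ plus an increasing function of the norm.

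**Theorem 5.2** *There are constants $c_\omega,c_\alpha$ such that, for every sufficiently large $m$, some $\rho$ satisfying* A1′ *and* A3 *with these constants has the following property. With probability at least $1/2$, every undominated $f$ satisfies*
$$\mathcal E(f)-\mathcal E(f^*)\ge\mathcal E(\pi f)-\mathcal E(f^*)\ge\frac{M_0}{320}\,m^{-\theta_{\rm svm}}.$$

*Proof* On the left half of the interval we place a signal that can be fitted only with a large norm. On the right half we place noise whose fitting lowers the empirical error at a smaller cost in norm.

Put
$$r=m^{-\theta_{\rm svm}},\quad R=r^{-a/s},\quad d=M_0r^{\alpha/2},\quad\gamma=\tfrac14r^{1-\alpha/2},\quad N=\lceil mr^{2-\alpha}\rceil,\quad n_1=\frac m{2N}.$$
Since $mr^{2-\alpha}=(Rr^{-\alpha/2})^s$, the quantities $R$, $N$ and $n_1$ all tend to infinity. Let $b_j=1/2+j/(2N)$ for $1\le j\le N$. For $S\subset\{1,\dots,N\}$ define
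$$\psi_S(x)=\frac d2\sum_{j\in S}\varphi(2N(x-b_j)).$$
This function vanishes on $[0,1/2]$. By (5.1), $\|\psi_S\|_K\le C_1M_0R$, where $C_1$ depends only on $K$ and $s$. Fix $B>1000C_1$. By continuity of $K$, for large $m$ there is $b_0\in(0,1/4)$ with
$$\|K_{b_0}-K_0\|_K=1/(BR).$$
Take $m$ large enough that $r\le1/4$, and define $\rho$ as follows.

| Input | Mass | Conditional distribution | $f^*$ |
|---|---|---|---|
| $0$ | $1/2-r$ | $\Lambda(0,0,0)$ | $0$ |
| $b_0$ | $r$ | $\Lambda(M_0,0,0)$ | $M_0$ |
| $b_j$, $1\le j\le N$ | $1/(2N)$ | $\Lambda(0,d,-\gamma)$ | $0$ |

*The assumptions.* Since $d^{2-\alpha}\gamma^{-\alpha}$ does not depend on $m$, Lemma 2.1(ii) gives A3.

The function $u=M_0(BR)^2(K_{b_0}-K_0)$ has norm $M_0BR$ and satisfies $u(b_0)-u(0)=M_0$. Multiply $u-u(0)$ by a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. The product has norm at most $CR$ and agrees with $f^*$ almost everywhere. Also $\|f^*\|_{L^1_{\rho_X}}=M_0r$. So the infimum in A1′ is at most $C\min\{r,\tau R\}\le C\tau^\omega$.

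*Two events.* Let $Z_j$ be the number of observations equal to $(b_j,d+\varepsilon)$ minus the number equal to $(b_j,-\varepsilon)$. For $j\ne k$,
$$\mathbb EZ_j=-\gamma n_1,\qquad\operatorname{Var}Z_j=n_1\Big(1-\frac{\gamma^2}{2N}\Big),\qquad\operatorname{Cov}(Z_j,Z_k)=-\frac{n_1\gamma^2}{2N}.$$
Moreover $\gamma^2n_1\to1/32$. The summands of $Z_j$ are bounded by $1$, so by Lindeberg's theorem $(Z_1,Z_2)/\sqrt{n_1}$ converges in law to two independent normal variables of mean $-1/\sqrt{32}$ and variance $1$. Such a variable exceeds $1$ with probability greater than $0.11$. By exchangeability, the fraction of indices with $Z_j\ge\sqrt{n_1}$ eventually has mean above $0.11$, and its variance tends to zero. Thus, with probability tending to one,
$$\#\{j:Z_j\ge\sqrt{n_1}\}\ge N/10.\tag{5.3}$$

Next let $\Gamma=\sup_f\{\mathcal E_{\mathbf z}(0)-\mathcal E_{\mathbf z}(f)\}$, the supremum being over all functions. Observations at $0$ contribute nothing to $\Gamma$, and each observation at $b_0$ contributes at most $M_0/m$.

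For $j\ge1$, regard the part of $\mathcal E_{\mathbf z}(f)$ coming from $b_j$ as a function of $f(b_j)$. It is convex, has slope $-Z_j/m$ on $[0,d]$, and attains its minimum in that interval. It therefore contributes $d(Z_j)_+/m$ to $\Gamma$. We have $\mathbb E(Z_j)_+\le\sqrt{n_1}$ and
$$M_0r/\sqrt2\le dN\sqrt{n_1}/m\le M_0r.\tag{5.4}$$
Hence $\mathbb E\Gamma\le2M_0r$. By Markov's inequality, for large $m$, both (5.3) and $\Gamma\le8M_0r$ hold with probability at least $1/2$. Fix such a sample.

*Accurate functions are dominated.* Suppose that $f\in\mathcal H_K$ satisfies $\mathcal E(\pi f)-\mathcal E(f^*)<M_0r/320$. The inputs $0$ and $b_0$ each have mass at least $r$. By Lemma 2.1(i), $\pi f$ is within $M_0/80$ of $f^*$ at both. So $f(b_0)-f(0)\ge M_0/2$, and the reproducing property gives
$$\|f\|_K\ge M_0BR/2.\tag{5.5}$$

Each $j\ge1$ with $f(b_j)>d/2$ contributes at least $\gamma d/(4N)=M_0r/(16N)$ to the excess risk of $\pi f$. There are therefore fewer than $N/20$ such indices. By (5.3), the set
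$$S=\{1\le j\le N:\ Z_j\ge\sqrt{n_1},\ f(b_j)\le d/2\}$$
has at least $N/20$ elements.

Put $f'=\frac{499}{500}f+\psi_S$. By (5.5),
$$\|f'\|_K\le\|f\|_K-M_0BR/1000+C_1M_0R<\|f\|_K.$$
By convexity, $\mathcal E_{\mathbf z}(\frac{499}{500}f)\le\mathcal E_{\mathbf z}(f)+\Gamma/500$. Adding $\psi_S$ raises the value at each $b_j$, $j\in S$, by $d/2$ and leaves the values at all other inputs of $\rho$ unchanged. The raised values stay in $(-\infty,d]$, where the slope of the empirical error is at most $-Z_j/m$. With (5.4) this gives
$$\mathcal E_{\mathbf z}(f')-\mathcal E_{\mathbf z}(f)\le\frac{8M_0r}{500}-\frac N{20}\cdot\frac{d\sqrt{n_1}}{2m}\le M_0r\Big(\frac8{500}-\frac1{40\sqrt2}\Big)<0.$$
Thus $f$ is dominated by $f'$, and the theorem follows. □

*Remark* The gain in Theorem 4.1 cannot be obtained from A1 alone. In the construction of Theorem 5.1, take instead $r=m^{-\theta_{\rm svm}}$ and $e=h=r^{\alpha/2}$. The zero function has excess risk at most $M_0r/4$, and the target is interpolated with norm at most $ChN^{1/s}\le Cr^{-a/s}$. Hence
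$$D(\lambda)\le C\min\{r,\lambda r^{-2a/s}\}\le C\lambda^\beta.$$
The verification of A3 and the testing argument are unchanged. Together with Proposition 4.2, this shows that $\theta_{\rm svm}$ is the optimal exponent under A1, A2 and A3. Replacing the interpolation condition by the bound on $D(\lambda)$ therefore costs exactly the last column of the table in Sect. 1.

*Remark* For $s\ge2$ there is no gap in the exponents. Assumption A2 then admits the Sobolev kernels of every order greater than $1/2$, and (1.2) tends to $\omega/2$ as $s\uparrow2$. On the other hand, the stability estimate of [3] bounds the expected excess risk of SVMR by $D(\lambda)+O(1/(\lambda m))$, which gives the exponent $\beta/(1+\beta)=\omega/2$.

*Remark* The use of $L^1$ interpolation spaces to bound the regularization error goes back to the work [4] on classification, from which [17] takes it. Theorem 4.1 covers the hinge loss, but Theorems 5.1 and 5.2 use real-valued outputs, and we do not claim them for classification.
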